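# Edge Controller Placement with Uniform Load-Dependent Costs: A Short Proof of the 1/2 Savings Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Placing SDN controllers at the network edge lowers assignment costs and raises synchronization costs. Qin, Poularakis, Iosifidis and Tassiulas showed that, when the load-dependent synchronization costs are uniform, half of the optimal cost savings can be obtained in polynomial time. Their proof establishes supermodularity and then invokes the analysis of the randomized double greedy algorithm. Under the same assumption, we give a direct proof that needs neither step. We write the cost as a nonnegative combination of products, solve one linear program, and apply a rounding function of Goemans and Williamson. The analysis rests on a telescoping identity and the two-variable AM–GM inequality. The algorithm is deterministic, and the savings may be measured from any upper bound on the cost, including the tightest one.**

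## I. Introduction

### A. Motivation

An edge network can be managed by several Software Defined Networking (SDN) controllers. Each additional controller brings management closer to some nodes, but must be kept synchronized with all the other controllers. Qin et al. [1] formalized this tradeoff as the *edge controller placement* (ECP) problem. They assess a placement by its *savings*, the amount by which its cost falls below a given upper bound on the cost of every placement.

Their main result [1, Theorem 1] assumes that the load-dependent synchronization cost is the same for all controller pairs. It provides a solution whose savings are at least a fraction $\beta$ of the optimum, for a list of values of $\beta$ whose largest is $1/2$. An optimal placement trivially has this property, so the content of the theorem is that such a solution can be *computed efficiently*.

The simplest earlier proof that we know of has two layers:

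1) *Supermodularity*: The cost is shown to be a supermodular set function, by comparing marginal costs on nested placements [1].
2) *Double greedy*: An adaptive random process maintains two nested sets. Its analysis follows a third set, which changes gradually from an optimum into the output, and bounds the expected loss of each iteration by cases [2].

This gives the factor $1/2$ in expectation, and a deterministic guarantee takes a further algorithm [3]. These tools are built for functions known only through an oracle, whereas the ECP cost has an explicit formula. This raises a question: *can the factor $1/2$ be read from that formula, one term at a time?*

### B. Methodology and Contributions

We show that it can. Under the uniformity assumption, the cost is a constant plus a sum of charges of two kinds. Some are paid when *all* nodes of a set host a controller, and the others when *none* does. Each charge is therefore paid by exactly one of two extreme placements, the empty one and the full one. We solve a linear relaxation and move its solution halfway to the center of the cube. Each charge then costs at most half of its relaxed value plus a quarter of its weight. Adding these bounds proves the theorem.

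Our contributions are the following:

- *Direct Proof*. For uniform load-dependent costs, we prove the bound $\beta=1/2$, and with it every bound in [1, Theorem 1]. The only external result used is that linear programs can be solved in polynomial time, and it is needed only for the running time.
- *Deterministic Guarantee*. Under the same assumption, the bound holds on every run, and relative to a computable lower bound on the optimal cost.
- *Tightness*. We show that $1/2$ cannot be improved relative to that lower bound.

The ingredients are classical. The product form of the assignment cost is due to Hammer [4] and Beresnev [5], and the rounding function to Goemans and Williamson [6]. What we add is the observation that the slack in this rounding is paid for exactly by the two extreme placements.

Section II states the problem and Section III proves the theorem, with two short lemmas verified in the appendices. Section IV examines the bound and compares the two proofs. Sections V and VI discuss earlier and future work.

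## II. Modeling the Controller Placement Problem

We restate the model of [1] in set notation. There is a set $\mathcal N$ of $N$ edge nodes, and a subset $G\subseteq\mathcal N$ of $N_h$ nodes that can host a controller. A cloud controller $c$ is always active. A *placement* is a set $X\subseteq G$, and its active controllers are $\bar X=X\cup\{c\}$. An *assignment* is a map $\sigma:\mathcal N\to\bar X$. Together they cost

$$J(X,\sigma)=\sum_{n\in\mathcal N}d_{n\sigma(n)}+\gamma\sum_{m,l\in\bar X}\Big(w^{con}_{ml}+w^{dep}_{ml}\,|\sigma^{-1}(m)|\Big).\tag{1}$$

Here $d$ gives the assignment costs, $w^{con}$ and $w^{dep}$ give the constant and load-dependent synchronization costs, and $\gamma$ balances the two parts. All these numbers are nonnegative, and statements about running time assume that they are rational. The ECP problem is to minimize $J$.

The approximation theorem of [1] is proved for **uniform load-dependent costs**, and we make the same assumption:

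$$w^{dep}_{ml}=w^{dep}\qquad\text{for all } m,l\in G\cup\{c\}.\tag{2}$$

No symmetry or triangle inequality is required of $d$ or $w^{con}$.

The loads $|\sigma^{-1}(m)|$ add up to $N$, so under (2) the second sum in (1) does not depend on $\sigma$. It is therefore optimal to assign each node $n$ to an active controller $m$ with least $d_{nm}$. The cost of a placement becomes

$$f(X)=\min_\sigma J(X,\sigma)=\sum_{n\in\mathcal N}\min_{m\in\bar X}d_{nm}+\gamma\sum_{m,l\in\bar X}w^{con}_{ml}+\gamma Nw^{dep}(|X|+1).\tag{3}$$

Let $f^{ub}$ be *any* number with $f^{ub}\ge\max_X f(X)$. The savings of $X$ are $\widehat f(X)=f^{ub}-f(X)$. We write $f^{opt}=\min_X f(X)$ and $\widehat f^{opt}=f^{ub}-f^{opt}$.

## III. Optimization Algorithm

We first derive a linear relaxation of (3), and then round its solution.

### A. Linear relaxation

Let $\boldsymbol x=(x_m:m\in G)$, and let $\boldsymbol x_X$ be the indicator vector of $X$. A *term* is a product

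$$T(\boldsymbol x)=\prod_{m\in S}u_m,\qquad \emptyset\ne S\subseteq G,$$

in which either $u_m=x_m$ for all $m\in S$, or $u_m=1-x_m$ for all $m\in S$. At the all-zero and all-one vectors, every term satisfies

$$T(\boldsymbol 0)+T(\boldsymbol 1)=1.\tag{4}$$

Sorting the assignment costs of each node gives the following representation (Appendix A).

**Lemma 1:** Under (2), one can compute in polynomial time a constant $K$, weights $a_j\ge0$ and terms $T_j$ such that

$$F(\boldsymbol x)=K+\sum_j a_jT_j(\boldsymbol x)$$

satisfies $F(\boldsymbol x_X)=f(X)$ for all $X\subseteq G$.

Write $[t]^+=\max(t,0)$. On binary vectors, a term $T$ agrees with

$$\widetilde T(\boldsymbol x)=\Big[1-\sum_{m\in S}(1-u_m)\Big]^+ .$$

Hence $L(\boldsymbol x)=K+\sum_ja_j\widetilde T_j(\boldsymbol x)$ also satisfies $L(\boldsymbol x_X)=f(X)$, and so

$$L^*:=\min_{\boldsymbol x\in[0,1]^G}L(\boldsymbol x)\le f^{opt}.\tag{5}$$

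Since $a_j\ge0$, this minimization is a linear program: replace each bracket $[t]^+$ by a new variable constrained to be at least $t$ and at least $0$. A feasible, bounded linear program with rational data can be solved exactly in time polynomial in its encoding length [7].

### B. Approximate solution

We round with the function

$$\pi(u)=\tfrac14+\tfrac12u,\qquad\text{which satisfies}\quad 1-\pi(u)=\pi(1-u).$$

The one estimate we need follows from the AM–GM inequality (Appendix B).

**Lemma 2:** For $k\ge1$ and $u_1,\dots,u_k\in[0,1]$,

$$\prod_{i=1}^k\pi(u_i)\le\frac14+\frac12\Big[1-\sum_{i=1}^k(1-u_i)\Big]^+ .$$

We can now prove the main result for the following algorithm, which does not use $f^{ub}$.

> **Algorithm 1: Halfway Rounding**
>
> 1. Find a minimizer $\boldsymbol x^*$ of $L$ over $[0,1]^G$.
> 2. Set $p_m\leftarrow\pi(x^*_m)$ for every $m\in G$.
> 3. For each $m\in G$ in turn, replace $p_m$ by whichever of $0$ and $1$ gives the smaller $F(\boldsymbol p)$, breaking ties arbitrarily.
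> 4. Return $X=\{m:p_m=1\}$, assigning each node $n$ to a controller $m\in\bar X$ with least $d_{nm}$.

**Theorem 1:** For every ECP instance satisfying (2), Algorithm 1 runs in deterministic polynomial time and returns a placement $X$ with

$$f(X)\le\tfrac12L^*+\tfrac14f(\emptyset)+\tfrac14f(G).\tag{6}$$

Consequently, for every upper bound $f^{ub}$, we have $\widehat f(X)\ge\beta\,\widehat f^{opt}$ for all $\beta\le\frac12$.

*Proof:* Let $\boldsymbol p$ be the vector of Step 2. Because $1-\pi(u)=\pi(1-u)$, each factor of $T_j(\boldsymbol p)$ is $\pi$ applied to the corresponding factor of $T_j(\boldsymbol x^*)$. Lemma 2 and (4) give

$$T_j(\boldsymbol p)\le\tfrac12\widetilde T_j(\boldsymbol x^*)+\tfrac14=\tfrac12\widetilde T_j(\boldsymbol x^*)+\tfrac14T_j(\boldsymbol 0)+\tfrac14T_j(\boldsymbol 1).$$

Multiplying by $a_j\ge0$, summing over $j$ and adding $K$, we get

$$F(\boldsymbol p)\le\tfrac12L^*+\tfrac14f(\emptyset)+\tfrac14f(G).$$

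The polynomial $F$ is affine in each coordinate, so Step 3 never increases it. That step ends at $\boldsymbol x_X$, where $F$ equals $f(X)$. This proves (6).

Now (5) and $f(\emptyset),f(G)\le f^{ub}$ yield $f(X)\le\frac12f^{opt}+\frac12f^{ub}$. Subtracting from $f^{ub}$ gives $\widehat f(X)\ge\frac12\widehat f^{opt}\ge0$. Finally, after the construction of Lemma 1, the algorithm solves one linear program and evaluates $F$ at $2N_h$ points. ∎

## IV. Evaluation of the Bound

This section is not needed for the proof of Theorem 1.

**The role of $f^{ub}$.** A very large $f^{ub}$ makes every placement nearly optimal in savings, so it matters that the theorem covers the tightest choice. That case contains the maximum directed cut problem.

To see this, take a loopless digraph $(V,E)$, and set $\mathcal N=G=V$, $\gamma=1$ and $w^{dep}=0$. Let $w^{con}_{ml}$ be $1$ if $(m,l)\in E$ and $0$ otherwise. Let $d_{nn}=0$, and let $d_{nm}$ be the out-degree of $n$ for every other $m$, including the cloud. For $\boldsymbol x=\boldsymbol x_X$,

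$$f(X)=\sum_{(m,l)\in E}\big((1-x_m)+x_mx_l\big)=|E|-\sum_{(m,l)\in E}x_m(1-x_l).$$

With $f^{ub}=f(\emptyset)=|E|$, the savings count the arcs leaving $X$.

**Tightness.** Apply this construction to the complete digraph on $q\ge2$ vertices. At most $q^2/4$ arcs leave any set, while $L(\frac12,\dots,\frac12)=|E|/2=q(q-1)/2$. Thus

$$\frac{\widehat f^{opt}}{f^{ub}-L^*}\le\frac{q}{2(q-1)}\longrightarrow\frac12 .$$

By (6), Algorithm 1 always saves at least half of $f^{ub}-L^*$. The example shows that no algorithm can guarantee a larger constant fraction of this quantity.

**Comparison of the proofs.** Table I lists what replaces each step of the earlier argument.

TABLE I. Two proofs of the bound $1/2$ under assumption (2).

| Step | Supermodular proof [1], [2] | This proof |
|---|---|---|
| Structure of $f$ | Marginal costs compared on nested sets | A telescoping identity |
| Link to the optimum | A random sequence of hybrid solutions | $L^*\le f^{opt}$ |
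| Main estimate | Expected loss per iteration, with cases for the signs of the gains and for membership in the optimum | AM–GM, with no cases |
| Deterministic output | A separate algorithm and analysis [3] | $F$ is affine in each coordinate |

The simpler analysis has a computational price. Double greedy needs only $O(N_h)$ evaluations of $f$, whereas Algorithm 1 solves a linear program. Our argument also relies on the formula (3). It proves the theorem for ECP, and makes no claim about general supermodular functions or about the general-purpose algorithms listed in [1].

## V. Related Work

Controller placement was introduced by Heller et al. [8]. The model and the guarantee studied here are those of Qin et al. [1], whose factor $1/2$ comes from Buchbinder et al. [2]. Buchbinder and Feldman [3] made that factor deterministic by maintaining an explicit distribution over the states of double greedy. A deterministic algorithm for ECP under (2) thus already follows from [1] and [3], and our contribution is the proof. Recently, Ene and Nguyen [9] worked in the box $[1/4,3/4]^n$, where our vector $\boldsymbol p$ also lies, to obtain $1/2-\epsilon$ for nonnegative submodular functions in few query rounds.

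The closest work in technique concerns maximum satisfiability. The function $\pi$ is one of the rounding functions of Goemans and Williamson [6], and Trevisan [10] used it to obtain the factor $1/2$ for directed cuts. Both applications are textbook exercises [11, Ch. 5]. Lemma 2 is a form of the estimate behind them, and we claim no novelty for it. Step 3 is the method of conditional expectations. The satisfiability counterpart of (6), namely half of the relaxation value plus a quarter of the total weight, appears in Poloczek, Williamson and van Zuylen [12], who prove it by a hybrid argument in the style of [2].

For facility location, identity (7) below is the classical representation of Hammer [4] and Beresnev [5]. Ageev and Sviridenko [13] adapted the rounding ideas of [6] to that problem and obtained the factor $0.828$. They measure savings from one specific reference value, which combines the worst service with the cost of opening every facility, whereas Theorem 1 allows any upper bound. Du [14] also analyzes a relaxation term by term, for constrained maximization of nonnegative DR-submodular polynomials. He obtains $1/2$ in degree two and $8/17$ in degree three, up to an additive error. The terms in our unconstrained problem can have any degree.

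## VI. Conclusion & Future Work

For uniform load-dependent costs, we proved the savings guarantee for edge controller placement directly from the cost formula. Halfway rounding bounds each charge by half of its relaxed value plus a quarter of its weight, and the empty and full placements account for those quarters exactly.

Heterogeneous values of $w^{dep}$ lie outside both the theorem of [1] and ours. In that case the cost of assigning a node to a controller depends on which other controllers are active, so the fixed ordering used in Lemma 1 is no longer available. It would be interesting to know which weaker conditions on $w^{dep}$ still permit a term-by-term proof.

## Appendix A: Proof of Lemma 1

Let $\boldsymbol x=\boldsymbol x_X$ and put $x_c=1$. The last two summands of (3) are

$$\gamma\sum_{m,l\in G\cup\{c\}}w^{con}_{ml}x_mx_l+\gamma Nw^{dep}\Big(1+\sum_{m\in G}x_m\Big).$$

Since $x_m^2=x_m$, this is a constant plus a nonnegative combination of terms $x_m$ and $x_mx_l$, with $m\ne l$ in $G$.

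Now fix a node $n$. List the hosts $m\in G$ with $d_{nm}<d_{nc}$ as $m_1,\dots,m_k$, in nondecreasing order of $d_{nm}$. Append $m_{k+1}=c$ and write $\delta_i=d_{nm_i}$. Then

$$\min_{m\in\bar X}d_{nm}=\delta_1+\sum_{i=1}^k(\delta_{i+1}-\delta_i)\prod_{h=1}^i(1-x_{m_h}).\tag{7}$$

Indeed, let $m_s$ be the first active controller in the list. The products equal $1$ for $i<s$ and $0$ otherwise, so both sides equal $\delta_s$.

Each product in (7) is a term, and its weight $\delta_{i+1}-\delta_i$ is nonnegative. Summing over $n$ gives $F$, which has $O(NN_h)$ terms and is computed in polynomial time. ∎

## Appendix B: Proof of Lemma 2

Let $r_i=\big[1-\sum_{h=1}^i(1-u_h)\big]^+\in[0,1]$. We must show that $\prod_{i=1}^k\pi(u_i)\le\pi(r_k)$.

Since $[s]^+-t\le[s-t]^+$ for $t\ge0$, we have $r_{i-1}+u_i\le1+r_i$ for $i\ge2$. The AM–GM inequality therefore gives

$$\pi(r_{i-1})\,\pi(u_i)\le\Big(\frac{1+r_{i-1}+u_i}{4}\Big)^2\le\Big(\frac{2+r_i}{4}\Big)^2=\frac14+\frac{r_i}{4}+\frac{r_i^2}{16}\le\pi(r_i).$$

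The claim follows by induction, starting from $r_1=u_1$. ∎
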